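# PURE STRATEGIES IN FINITE MEAN FIELD GAMES: OPTIMAL RATES AND THE ROLE OF INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a finite-horizon Mean Field Game (MFG) with Lipschitz data, heterogeneous deterministic policies are known to give an $O(N^{-1/2})$-Nash equilibrium of the $N$-agent game. We determine the optimal accuracy of deterministic play. When agents observe only their own states, $k+1$ distinct pure policies suffice for exploitability $O\big((1+\min\{k,\sqrt{k\log(|\mathcal X||\mathcal U|)}\})/N\big)$, where $k\le T|\mathcal X||\mathcal U|$ is the dimension of the interaction. A matching lower bound holds, logarithm included. The $1/N$ bound available from anonymous games is instead proportional to the number $|\mathcal U|^{T|\mathcal X|}$ of pure policies. We then let agents observe the population. If states are public and actions are hidden, the optimal worst-case rate deteriorates to $N^{-1/2}$. If actions are also public and transitions have full support, the rate $1/N$ returns, even for subgame-perfect equilibria.

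## 1 INTRODUCTION

**Background.** MFGs replace a large population by its state distribution (Lasry & Lions, 2007; Huang et al., 2006), and their equilibria generally require randomized actions. Anonymous (2027) proves a mean field version of Kuhn's theorem and deduces that a heterogeneous population can do without randomization. Its finite-population result, Theorem 3, gives a pure profile with exploitability $O(N^{-1/2}+K/N)$, where $K=|\mathcal U|^{T|\mathcal X|}$. Its Theorem 4 obtains order $N^{-1/2}$ by independent sampling. Both concern deviators who see only their own state.

These bounds combine the cost of playing deterministically with the cost of ignoring finite-population fluctuations. We isolate the first cost.

**Research Questions.**

- **RQ1: Accuracy.** How small can the exploitability of a pure profile be, in terms of $N$ and the size of the game?
- **RQ2: Information.** Does the answer change when agents, including deviators, observe each other?

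**Contributions.**

1. **Optimal Sufficiency of Pure Strategies:** Under the same Lipschitz hypothesis, we obtain order $1/N$ with a square-root dependence on the dimension (Theorem 1), and a matching lower bound (Theorem 2).
2. **A Barrier under Observed States:** In one fixed game with affine rewards, every pure state-observing profile is $\Omega(N^{-1/2})$-exploitable. This order is always attainable (Theorem 3).
3. **Subgame Perfection under Observed Actions:** Games with full support have pure subgame-perfect $O(1/N)$-equilibria, without monotonicity, differentiability or uniqueness assumptions (Theorem 4).

For games with full support, the worst-case rates are therefore:

| Agents observe | Best exploitability of a pure profile |
|---|---|
| their own history | $\Theta(1/N)$ |
| all states | $\Theta(1/\sqrt N)$ |
| all states and past actions | $\Theta(1/N)$ |

## 2 RELATED WORK

**Finite-Agent Approximation.** For Lipschitz finite-horizon games, mean field equilibria have exploitability $O(N^{-1/2})$, and the constant can be exponential in the horizon (Yardim et al., 2024). Guo & Laurière (2026) give a recent account. Order $1/N$ is known with more regularity, for mean field approximations (Gast et al., 2018), diffusion games (Kolokoltsov et al., 2014) and regularized linear-quadratic games (Liu, 2026). These results do not address pure play with finitely many actions.

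**Pure Equilibria in Large Games.** The strongest earlier bounds we know for our problem come from Azrieli & Shmaya (2013), who improve on Daskalakis & Papadimitriou (2007). If one opponent changes a payoff by at most $\lambda$, their Theorems 6.1 and 2.5 give a pure equilibrium of an anonymous $K$-strategy game with error $\min\{2K\lambda,\lambda\sqrt{8N\log(2KN)}\}$. With local policies $\lambda=O(1/N)$. Thus order $1/N$ for a fixed game follows from their work, with the exponential factor $K$ that Theorem 1 removes. When policies react to other agents, $\lambda$ need not be small.

Shapley–Folkman rounding exploits low dimension for additive aggregates (Liu et al., 2020), and Kearns & Mansour (2002) treat one nonlinear scalar summary. Our summary is both nonlinear and multidimensional.

**Borrowed Techniques.** Lemma 3 is the simplicial argument of Kakutani (1941), with the support size retained. Rounding by concentration follows Kalai (2004) and Azrieli & Shmaya (2013). The latter also derive lower bounds from zero-sum games with random sign matrices. The $N^{-1/2}$ influence of a pivotal agent is studied by Fudenberg et al. (1998) and Al-Najjar & Smorodinsky (2000). Theorem 4 uses Lindeberg replacement, second-difference smoothing of lattice sums (see Röllin & Ross, 2015), and parity extraction of random bits (Santha & Vazirani, 1986).

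## 3 PURE STRATEGIES: FROM LOCAL TO FULL INFORMATION

**Notation:** The state and action spaces $\mathcal X,\mathcal U$ are finite, $M=|\mathcal X||\mathcal U|$, and $\mathcal T=\{0,\dots,T-1\}$. The set of maps $\mathcal T\times\mathcal X\to\mathcal U$ is $\Pi_{\rm pure}$. We write $\|\cdot\|$ for total variation (half the $\ell_1$ norm) and $\mathbf 1_j$ for a unit vector. All proofs are in the Appendix.

### 3.1 The Finite Game

Initial states are i.i.d. with law $\mu_0$, and $\mu^N_t$ is the empirical state distribution. At time $t$, agent $i$ receives $r_t(x^i_t,u^i_t,\mu^N_t)$, normalized to $[0,1]$. Given the past and the current actions, agents move independently according to $p_t(\cdot\mid x^i_t,u^i_t,\mu^N_t)$. The expected total reward is $J^i$. Throughout, $p_t$ and $r_t$ are Lipschitz in $\mu$ for total variation, with constants $L_p$ and $L_r$. Put
$$\kappa=1+L_p,\qquad A=\sum_{t<T}\kappa^t,\qquad G=L_r+TL_p,\qquad C_0=(1+L_r)A+2TL_pGA^2 .$$

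A policy is *local* if it uses only the agent's own history. It is *state-observing* if it may also use all present and past states. It is *action-observing* if it may further use all past actions.

**Definition 1.** A profile in one of these classes is an *$\varepsilon$-Nash equilibrium* if no agent gains more than $\varepsilon$ from any, possibly randomized, policy in that class. The least such $\varepsilon$ is its *exploitability*. An action-observing profile is a *subgame-perfect $\varepsilon$-equilibrium* if the same holds for the remaining reward after every history.

**Definition 2.** The game has *full support* if there are $\eta>0$ and sets $\mathcal X_t\subseteq\mathcal X$ such that every $p_t(\cdot\mid x,u,\mu)$ is supported on $\mathcal X_{t+1}$ and gives each point of it mass at least $\eta$.

### 3.2 Environments and the Interaction Dimension

An *environment* $e=(P_t,R_t)_{t\in\mathcal T}$ is a single-agent Markov decision process with initial law $\mu_0$. The value of a local policy $\pi$ in it is $J(\pi,e)$. A policy in $\Pi_{\rm pure}$ is *greedy* for $e$ if it maximizes the optimal action-value function $Q^e_t(x,\cdot)$ at every $(t,x)$.

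Let $e_t(\mu)=(p_t(\cdot\mid\cdot,\cdot,\mu),r_t(\cdot,\cdot,\mu))$. Define the compact convex set $\mathcal E$ and the *interaction dimension* $k$ by
$$\mathcal E=\prod_t\operatorname{conv}\{e_t(\mu):\mu\in\mathcal P(\mathcal X)\},\qquad k=\min\{T|\mathcal X|(|\mathcal U|-1),\ \dim\mathcal E\}.$$
For example, if each $e_t(\mu)$ is an affine function of $q$ possibly nonlinear statistics of $\mu$, then $k\le Tq$.

### 3.3 Optimal Sufficiency of Pure Strategies

**Theorem 1 (Pure Equilibria with Local Information).** *For every $N$ there is a profile in $\Pi_{\rm pure}^N$, using at most $k+1$ distinct policies, whose exploitability among local policies is at most*
$$\frac{2C_0+GA\min\{2k,\sqrt{2k\log(2M)}\}}{N}.\tag{1}$$
*Moreover, there is a product distribution on such profiles, in which at most $k$ agents draw their policy at random, with the following property. For each $\delta\in(0,1)$, with probability at least $1-\delta$ the drawn profile satisfies (1) with $\log(2TM/\delta)$ in place of $\log(2M)$.*

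If $L_p=0$, then $C_0=(1+L_r)T$ and $GA=L_rT$, so the bound is polynomial in every parameter.

**Theorem 2 (Lower Bound).** *Let $1\le\ell\le m$ be powers of two and let $N\ge m\ge2$. There is a full-support game with $T=2$, $L_p=0$, $L_r\le1$, $k\le2m$ and $|\mathcal X|=|\mathcal U|\le33^\ell m^3$ in which every pure profile, in each of the three classes, has exploitability at least $\sqrt{m\ell}/(256N)$. For $m=2$, one game serves for all odd $N\ge3$.*

**Corollary 1 (Tightness).** *Let $\bar k\ge4$, $\bar M\ge\bar k^{12}$ and $N\ge\bar k$. Among games with $T=2$, $L_p=0$, $L_r\le1$, $k\le\bar k$ and $M\le\bar M$, the worst-case exploitability of the best pure local profile is $\min\{\bar k,\sqrt{\bar k\log\bar M}\}/N$, up to absolute constants.*

### 3.4 Observing the Population

**Theorem 3 (Observed States).** *In every game, the profiles constructed for Theorem 1 are $O(N^{-1/2})$-Nash equilibria among state-observing policies. Conversely, there are $c>0$ and a full-support game with $T=3$, four actions, $L_p=0$ and rewards affine in $\mu$ such that, for all large $N$, every pure state-observing profile has exploitability at least $cN^{-1/2}$.*

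The deviations in the lower bound use only the current mean field. It therefore also applies to population-dependent policies $\pi^i_t(x,\mu^N_t)$.

**Theorem 4 (Observed Actions).** *For every full-support game there is a constant $C$ such that, for every $N$, some pure action-observing profile is a subgame-perfect $C/N$-equilibrium.*

By Theorem 2, this order is optimal.

### 3.5 Insufficiency of Rounding a Limit Equilibrium

Let $\sigma\in\mathcal P(\Pi_{\rm pure})$, and let $\mu^\sigma$ be the flow of an infinite population whose policies have law $\sigma$. Anonymous (2027) calls $\sigma$ a *Strategy Mean Field Nash Equilibrium* (SMFNE) if every policy in its support is optimal in $(e_t(\mu_t^\sigma))_t$.

**Proposition 1 (Consistency).** *Every limit point of the empirical policy distributions of the profiles constructed for Theorem 1 is a SMFNE.*

However, one cannot start from an arbitrary SMFNE.

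**Counterexample 1.** Let $T=2$ and $r_0=0$. Action $a\in\{0,1\}$ leads to state $(a,y)$, where $y$ is a fair sign. The final reward is $a|\bar y|$, with $\bar y$ the population mean of $y$. In the limit $\bar y=0$, so always playing $0$ is a SMFNE. With $N$ agents, anyone playing $0$ can gain $\mathbb E|\bar y|=\Theta(N^{-1/2})$.

## 4 CONSTRUCTIONS

**Stratified Fixed Points.** Let $\sigma$ be a law on a finite ordered set. Split $[0,1)$ into consecutive intervals $I_a$ of lengths $\sigma(a)$. The *stratification* of $\sigma$ consists of the $N$ laws
$$\sigma^i(a)=N\,\big|I_a\cap[\tfrac{i-1}N,\tfrac iN)\big|.\tag{2}$$
They are continuous in $\sigma$ and have average $\sigma$. At most $|\operatorname{supp}\sigma|-1$ of them are not point masses. This is a continuous version of the proportional assignment of Anonymous (2027). For Theorem 1 we solve a fixed-point problem for the stratified finite population, and find a solution supported on at most $k+1$ policies.

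**Reacting to Innovations.** An agent who shifts the expected state counts by order one shifts their law by order $N^{-1/2}$. This influence drives Theorem 3. When actions are public, agents can subtract the conditional mean from the counts and react only to the remainder. One agent changes its law by only $O(1/N)$, provided the mean is rounded to the lattice without bias. For Theorem 4, the randomness needed for this rounding is read off the observed states, so the policies remain deterministic.

## 5 DISCUSSION AND CONCLUSION

The cost of deterministic play is of order $1/N$ under local information, and it is not monotone in what agents observe. Our upper bounds use fixed-point theorems and do not supply efficient algorithms. The constant in (1) grows exponentially in $T$ when $L_p>0$, and Corollary 1 establishes tightness only in its stated range. The constant in Theorem 4 depends on $\eta$ and on the size of the game. We do not know whether its full-support hypothesis can be removed.

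## A APPENDIX: DETAILED PROOFS

The letter $C$ denotes constants that may depend on the game but not on $N$. Value functions at time $T$ are zero.

### A.1 Coupling and Decoupling

**Lemma 1.** *Fix $\underline\pi\in\Pi_{\rm pure}^N$.*

*(a) If agent $i$ switches to any policy, the old and new systems can be coupled so that their empirical flows satisfy $\mathbb E\|\mu^N_t-\mu'_t\|\le\kappa^t/N$.*

*(b) Two systems playing $\underline\pi$ from time-$s$ configurations that differ in one agent can be coupled so that $\mathbb E\|\mu^N_t-\mu'_t\|\le\kappa^{t-s}/N$ for $t\ge s$.*

*Proof.* Couple each agent's two transitions maximally, independently across agents. Let $D_t$ count the agents whose states differ. In (a), use the same initial states, let the two copies of $i$ move independently, and always count $i$ in $D_t$. Then $\|\mu^N_t-\mu'_t\|\le D_t/N$. An uncounted agent takes the same action in both systems and separates with probability at most $L_pD_t/N$. Hence $\mathbb ED_{t+1}\le\kappa\mathbb ED_t$. □

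Under $\underline\pi$, reveal the states $x^j_s$ one at a time, ordered by $s$ and then by $j$. Let $\Delta_{s,j}F$ be the martingale differences of a function $F$ of the trajectory. The time-$s$ states are conditionally independent given the past. So when comparing two values of $x^j_s$, we may couple the unrevealed time-$s$ states identically and apply Lemma 1(b). For $\lambda$-Lipschitz $g$ and $s\le t$, this gives
$$|\Delta_{s,j}\,g(\mu^N_t)|\le\lambda\kappa^{t-s}/N,\qquad\operatorname{Var}g(\mu^N_t)\le\lambda^2A^2/N.\tag{3}$$

Define the *averaged environment* $\bar e(\underline\pi)=(\mathbb E\,e_t(\mu^N_t))_t\in\mathcal E$.

**Lemma 2.** *For every $\underline\pi\in\Pi_{\rm pure}^N$, agent $i$ and local policy $\hat\pi$,*
$$|J^i(\hat\pi,\underline\pi^{-i})-J(\hat\pi,\bar e(\underline\pi))|\le C_0/N .$$

*Proof.* **Step 1: A Test Agent.** Add to the original system a test agent who plays $\hat\pi$ and is driven by $\mu^N_t$, but is not counted in it. Its payoff is $\mathbb EJ(\hat\pi,e(\mu^N))$, where $e(\mu^N)=(e_t(\mu^N_t))_t$.

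Extend the coupling of Lemma 1(a) as follows. The test agent and the deviating copy of $i$ start together. While their histories agree, they take the same actions and have maximally coupled transitions. They separate by time $t$ with probability at most $L_p\sum_{s<t}\kappa^s/N\le\kappa^t/N$. Their payoffs therefore differ by at most $(1+L_r)A/N$.

**Step 2: A Sum of Covariances.** Write $\bar e=(\bar P,\bar R)$. Let $h=(x_0,u_0,\dots,x_t,u_t)$ be a history ending in $(x,u)$, and let $f_{t,h}$ be its probability under $\hat\pi$ in $e(\mu^N)$. Let $V_{t+1}(h,\cdot)\in[0,T]^{\mathcal X}$ be the continuation value of $\hat\pi$ in $\bar e$. Set
$$g_{t,h}(\mu)=r_t(x,u,\mu)-\bar R_t(x,u)+\langle p_t(\cdot\mid x,u,\mu)-\bar P_t(\cdot\mid x,u),V_{t+1}(h,\cdot)\rangle .$$
This function is $G$-Lipschitz, and $\mathbb Eg_{t,h}(\mu^N_t)=0$. Telescoping the continuation values and using orthogonality of martingale differences gives
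$$\mathbb EJ(\hat\pi,e(\mu^N))-J(\hat\pi,\bar e)=\sum_{t,h}\mathbb E[f_{t,h}\,g_{t,h}(\mu^N_t)]=\sum_t\sum_{s\le t}\sum_{j=1}^N\mathbb E\sum_h\Delta_{s,j}f_{t,h}\,\Delta_{s,j}g_{t,h}(\mu_t^N).$$
For two flows $\mu,\mu'$, the laws of $h$ differ in $\ell_1$ by at most $2L_p\sum_{\tau<t}\|\mu_\tau-\mu'_\tau\|$. The coupling behind (3) thus gives $\sum_h|\Delta_{s,j}f_{t,h}|\le2L_pA/N$. By (3), the display is at most $2TL_pGA^2/N$ in absolute value. □

### A.2 Proof of Sufficiency with Local Information (Theorem 1)

**Lemma 3.** *Let $F$ be finite, let $\Phi:\mathcal P(F)\to\mathbb R^k$ be continuous, and let closed sets $(\mathcal C_a)_{a\in F}$ cover $\mathbb R^k$. Then some $\sigma$ with $|\operatorname{supp}\sigma|\le k+1$ satisfies $\Phi(\sigma)\in\mathcal C_a$ for all $a\in\operatorname{supp}\sigma$.*

*Proof.* The case $k=0$ is trivial. Otherwise, triangulate a cube containing the image of $\Phi$ with mesh at most $1/n$. Map each vertex $v$ to a point mass $\delta_a$ with $v\in\mathcal C_a$, and extend affinely on simplices to a map $s_n$. Brouwer's theorem gives $v_n=\Phi(s_n(v_n))$.

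The law $\sigma_n=s_n(v_n)$ has at most $k+1$ atoms, and $\Phi(\sigma_n)$ is within $1/n$ of $\mathcal C_a$ for each atom $a$. Any limit point of $(\sigma_n)$ has the required properties. □

**Step 1: The Fixed Point.** For $\sigma\in\mathcal P(\Pi_{\rm pure})$, draw $\pi^i\sim\sigma^i$ independently from the stratification (2). Let $e^N(\sigma)\in\mathcal E$ be the expectation of $\bar e(\underline\pi)$. It is a polynomial in the $\sigma^i$, hence continuous in $\sigma$.

We choose a continuous $\Psi:\mathcal E\to\mathbb R^k$ and a closed cover $(\mathcal C_\pi)$ such that $\Psi(e)\in\mathcal C_\pi$ implies that $\pi$ is greedy for $e$.

- If $k=T|\mathcal X|(|\mathcal U|-1)$, fix an action $u_\circ$ and let $\Psi(e)=(Q^e_t(x,u)-Q^e_t(x,u_\circ))_{t,x,u\ne u_\circ}$. Let $\mathcal C_\pi$ consist of the vectors for which $\pi_t(x)$ is a maximizer at every $(t,x)$, with the entry for $u_\circ$ read as $0$.
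- Otherwise, identify the affine hull of $\mathcal E$ with $\mathbb R^k$ and let $\Psi$ be the inclusion. Let $\mathcal C_\pi$ consist of the points whose Euclidean projection onto $\mathcal E$ has $\pi$ as a greedy policy.

Apply Lemma 3 to $\Psi\circ e^N$. We obtain $\sigma$ supported on at most $k+1$ policies, all greedy for $e^*=e^N(\sigma)$. In its stratification at most $k$ agents draw at random.

**Step 2: Exploitability of a Draw.** Let $Q^*,V^*$ be the optimal value functions of $e^*$. Define the $G$-Lipschitz functions
$$\varphi_{t,x,u}(\mu)=r_t(x,u,\mu)+\langle p_t(\cdot\mid x,u,\mu),V^*_{t+1}\rangle-Q^*_t(x,u),$$
and put $\xi_{t,x,u}=\mathbb E[\varphi_{t,x,u}(\mu^N_t)\mid\underline\pi]$. For any local $\hat\pi$, telescoping in $\bar e(\underline\pi)$ gives
$$J(\hat\pi,\bar e(\underline\pi))=\langle\mu_0,V_0^*\rangle+\mathbb E\sum_t\big[Q^*_t(x_t,u_t)-V^*_t(x_t)+\xi_{t,x_t,u_t}\big].\tag{4}$$
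The difference $Q^*-V^*$ is nonpositive, and it vanishes under every $\pi^i$. By Lemma 2, the exploitability of $\underline\pi$ is at most
$$2C_0/N+2\sum_t\max_{x,u}|\xi_{t,x,u}|.\tag{5}$$

**Step 3: Concentration.** By the definition of $e^*$, each $\xi_{t,x,u}$ has mean zero over the draw. It depends on at most $k$ independent policies. By Lemma 1(a), changing one of them changes it by at most $c_t=G\kappa^t/N$. Hence $|\xi_{t,x,u}|\le kc_t$ always.

The bounded differences inequality (McDiarmid, 1989) gives $\mathbb E\exp(\lambda\xi_{t,x,u})\le\exp(\lambda^2kc_t^2/8)$ for all real $\lambda$. Therefore
$$\mathbb E\max_{x,u}|\xi_{t,x,u}|\le c_t\sqrt{k\log(2M)/2}.$$
Since $\sum_tc_t=GA/N$, the expectation of (5) is at most (1), so some draw satisfies (1).

Finally, Chernoff's bound and a union bound show that, with probability at least $1-\delta$, every $|\xi_{t,x,u}|$ is at most $c_t\sqrt{k\log(2TM/\delta)/2}$. Substituting in (5) proves the last assertion. □

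### A.3 Proof of the Lower Bound (Theorem 2 and Corollary 1)

**Step 1: Sign Vectors.** We construct $\mathcal V=-\mathcal V\subseteq\{\pm1\}^m$ with $|\mathcal V|\le3\cdot11^\ell m^2$ and
$$\max_{s\in\mathcal V}\langle s,z\rangle\ge\sqrt{m\ell}/4\qquad\text{for all }z\in(\tfrac12+\mathbb Z)^m.\tag{6}$$
Include the rows of a Hadamard matrix of order $m$ and their negatives. They give $\max_s\langle s,z\rangle\ge|z|_2$. The vectors $z$ still to be handled have $|z|_2<m/4$, so there are at most $m^m$ of them.

Fix one, and split the coordinates into $\ell$ blocks $I$ of size $m/\ell$. For a uniform sign vector $s$, the sum $\langle s_I,z_I\rangle$ is symmetric, with variance $|z_I|_2^2$ and fourth moment at most $3|z_I|_2^4$. By the Paley–Zygmund inequality, with probability at least $3/32$ it is at least $|z_I|_2/2\ge\sqrt{m/\ell}/4$. The blocks are independent, so $\langle s,z\rangle\ge\sqrt{m\ell}/4$ with probability at least $11^{-\ell}$.

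Add $11^\ell m^2$ independent sign vectors and their negatives. Then (6) fails with probability at most $m^m\exp(-m^2)<1$.

**Step 2: The Game.** Choose $w\in\mathcal P([m])$ with every $Nw_j\in\frac12+\mathbb Z$. This is possible because $m$ is even and $N\ge m$. For $m=2$ and odd $N$, take $w$ uniform. Let $\mathcal X=\mathcal U=[m]\times\mathcal V$ and
$$D\big((j,s),(j',s')\big)=\langle s,\mathbf 1_{j'}-w\rangle-\langle s',\mathbf 1_j-w\rangle\in[-4,4],$$
extended bilinearly to distributions. Then $D$ is antisymmetric, and $D(\cdot,\upsilon)=0$ for $\upsilon=w\otimes\mathrm{Unif}(\mathcal V)$. Let $\mu_0$ be a point mass and set
$$r_0=0,\qquad p_0(\cdot\mid x,u)=\tfrac12\delta_u+\tfrac12\upsilon,\qquad r_1(x,u,\mu)=\tfrac12+\tfrac18D(x,\mu).$$
The reward is affine in $2m$ statistics of $\mu$, and the game has all the stated parameters.

**Step 3: Exploitability.** In each class, a pure profile matters only through its first actions $u^i$. Agent $i$ earns $\frac12+\frac1{32N}\sum_{i'\ne i}D(u^i,u^{i'})$. These payoffs average to $\frac12$.

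Let $\rho$ be the empirical action distribution. The gain from switching to $u$, averaged over agents, is $(1-1/N)D(u,\rho)/32$. Let $n\in\mathbb Z^m$ count the first coordinates of the actions. Averaging $u=(j,s)$ over $j\sim w$ and using (6) gives
$$\max_uD(u,\rho)\ge\max_{s\in\mathcal V}\langle s,n-Nw\rangle/N\ge\sqrt{m\ell}/(4N).$$
Since $N\ge2$, this proves Theorem 2.

For Corollary 1, the upper bound is (1). For the lower bound, take the power of two $m\in(\bar k/4,\bar k/2]$. Let $\ell$ be the largest power of two not exceeding $\min\{m,\log\bar M/(4\log33)\}$, which is at least $1$. Then $k\le\bar k$ and $M\le33^{2\ell}m^6\le\bar M$, and $\sqrt{m\ell}$ has the required order. □

### A.4 Proof of the Rate under Observed States (Theorem 3)

**Upper Bound.** For any policy of agent $i$, identity (4) holds for $J^i$ with $\varphi_{t,x_t,u_t}(\mu'_t)$ in place of $\xi_{t,x_t,u_t}$, where $\mu'$ is the resulting empirical flow. Lemma 1(a), the bound $|\xi|\le kc_t$ and (3) give
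$$\mathbb E\max_{x,u}|\varphi_{t,x,u}(\mu'_t)|\le(k+1)c_t+GA\sqrt{M/N}.$$
Since $\pi^i$ is greedy for $e^*$, the gain is $O(N^{-1/2})$.

**The Game for the Lower Bound.** All agents start in one state, and $\mathcal U=\{\pm1\}^2$. Bars denote population means.

- At time $0$ the reward is zero. Action $a$ leads to $y\in\{\pm1\}^2$, with independent coordinates and mean $a/2$.
- At time $1$, action $b$ earns $\langle b,\bar y\rangle$. It leads to $(v,\zeta)\in\{\pm1\}^2\times\{\pm1\}^2$, with independent coordinates and mean $(y/2,b/2)$.
- At time $2$ the reward is $4\langle v,H\bar\zeta\rangle$, where $H=\begin{pmatrix}1&2\\-2&1\end{pmatrix}$.

A fixed affine rescaling puts the rewards in $[0,1]$.

A pure profile specifies actions $a^i$ and functions $b^i(y^1,\dots,y^N)$. With $B=\frac1N\sum_ib^i$,
$$J^i=\mathbb E\langle b^i,\bar y\rangle+\mathbb E\langle y^i,HB\rangle .$$
Suppose that, along a subsequence, pure profiles have exploitability $o(N^{-1/2})$. Put $Z=\sqrt N\bar y$. By the central limit theorem, $Z-\mathbb EZ$ converges in law to $\mathcal N(0,\frac34I)$. Signs are taken coordinatewise, with $\operatorname{sgn}0=1$.

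**Step 1: The Population Follows the Majority.** Let an agent keep $a^i$ and play $\operatorname{sgn}Z$ at time $1$. This changes $B$ by $O(1/N)$. Averaging the equilibrium inequalities over agents gives
$$\sum_{l=1}^2\mathbb E\big[|Z_l|\,|B_l-\operatorname{sgn}Z_l|\big]\to0 .$$
The central limit theorem gives $\limsup\mathbb P(|Z_l|\le\delta)\le\delta$ for each $\delta>0$, whatever the means are. Hence $B-\operatorname{sgn}Z\to0$ in probability, and in $L^2$ by boundedness.

**Step 2: The Majority Is Balanced.** Let agent $i$ play $a'$ at time $0$ and $\operatorname{sgn}Z$ at time $1$. Its expected time-$1$ reward falls by at most $O(1/N)$. Let $\lambda_i(y^i)\le9$ be the likelihood ratio of the new law of $y^i$ to the old one. The other agents do not see $a'$, so their functions $b^j$ are unchanged. Averaging over $i$ yields
$$\frac1N\,\mathbb E\Big\langle\sum_i(\lambda_i-1)y^i,\ HB\Big\rangle\le o(N^{-1/2}).\tag{7}$$
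The summands are independent and bounded, with means $(a'-a^i)/2$.

Pass to a subsequence along which $\bar a\to\alpha$ and $\mathbb EB\to\beta$. By the law of large numbers, (7) implies $\langle a'-\alpha,H\beta\rangle\le0$ for all $a'$. If $(H\beta)_l\ne0$, it follows that $\alpha_l=\operatorname{sgn}(H\beta)_l$. Step 1 then gives $\beta_l=\operatorname{sgn}(H\beta)_l$.

Suppose $\beta\ne0$. Since $H$ is invertible, some $|\beta_l|=1$. If $|\beta_2|=1$, then $\beta_1+2\beta_2\ne0$, so $|\beta_1|=1$ in either case. Then $(H\beta)_2$ has sign $-\beta_1$, so $\beta_2=-\beta_1$. Now $(H\beta)_1=-\beta_1$, which forces $\beta_1=-\beta_1$, a contradiction.

Thus $\beta=0$. By Step 1, $\mathbb E\operatorname{sgn}Z\to0$, and the central limit theorem gives $\mathbb EZ\to0$.

**Step 3: A Profitable Deviation.** Average (7) over the four values of $a'$. Now $\lambda_i$ is the likelihood ratio of the uniform law on $\{\pm1\}^2$. The vector $\Xi=N^{-1/2}\sum_i\lambda_iy^i$ has mean zero and bounded covariance, and $\operatorname{Cov}(\Xi,Z)=I$.

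Along a further subsequence, $(\Xi,Z)$ converges in law to a centred Gaussian pair with $\mathbb E[\Xi^*\mid Z^*]=\frac43Z^*$. Step 1 and the bounded second moments give
$$\mathbb E\langle\Xi-Z,HB\rangle\to\tfrac13\mathbb E\langle Z^*,H\operatorname{sgn}Z^*\rangle=\tfrac23\mathbb E|Z^*_1|>0 .$$
The left side is $\sqrt N$ times the left side of (7), a contradiction. □

### A.5 Proof of Subgame Perfection under Observed Actions (Theorem 4)

Fix $q\ge1$. Let $P=(P_1,\dots,P_N)$ be laws on $\{0,\mathbf 1_1,\dots,\mathbf 1_q\}\subset\mathbb Z^q$ with all masses at least $\eta$. Let $Y_j\sim P_j$ be independent, and put $S=\sum_jY_j$ and $m=\mathbb ES$. Let $W$ be an independent uniform variable on $[0,1)$. The vector $\lfloor m+W\rfloor$, with coordinates $\lfloor m_a+W\rfloor$, has mean $m$.

Write $\Gamma(P)$ for the law of $(Y_1,\ S-\lfloor m+W\rfloor)$.

**Lemma 4 (Centred Counts).** *For $N\ge4$ and any two such lists,*
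$$\|\Gamma(P)-\Gamma(P')\|\le C\|P_1-P_1'\|+\frac CN\sum_{j\ge2}\|P_j-P'_j\|,$$
*where $C$ depends only on $q$ and $\eta$.*

*Proof.* Let $f$ be the mass function of a sum of $n$ independent vectors of this kind, and let $\nabla_af=f(\cdot-\mathbf 1_a)-f$. Each summand's law is a mixture that gives weight $2\eta$ to the uniform law on $\{0,\mathbf 1_a\}$. The number $n'$ of summands using this component is $\mathrm{Bin}(n,2\eta)$. The law $\mathrm{Bin}(n',\frac12)$ is unimodal with largest mass at most $(n'+1)^{-1/2}$. Hence
$$|\nabla_af|_1\le2\,\mathbb E(n'+1)^{-1/2}\le Cn^{-1/2}.$$
Splitting the sum into two halves gives $|\nabla_a\nabla_bf|_1\le C/n$ for $n\ge2$.

Let $\rho$ be a signed measure with zero mass and zero first moments, supported in a translate of $\{0,1,2,3\}^q$. By translation, take the cube itself. For each $z$ in it, $\delta_z-\delta_0-\sum_az_a\nabla_a\delta_0$ is a sum of boundedly many translates of measures $\nabla_a\nabla_b\delta_0$. Integrating against $\rho$ gives
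$$|f*\rho|_1\le C|\rho|_1/n.\tag{8}$$

By the triangle inequality, it suffices to change one law $P_j$. The two rounded means then differ with probability at most $|m-m'|_1\le2\|P_j-P'_j\|$. For $j=1$, the claim follows by coupling.

For $j\ge2$, let $\rho$ be the difference of the laws of $Y_j-\lfloor m+W\rfloor$ and $Y'_j-\lfloor m'+W\rfloor$. These variables have the same mean and lie in one such cube, and $|\rho|_1\le C\|P_j-P'_j\|$. Condition on $Y_1$ and apply (8) to the remaining $N-2$ summands. □

Next, let $b=\lceil\log_2N\rceil$. Fix disjoint sets of agents $I_0,\dots,I_b$, each of size $n=\lfloor N/(b+1)\rfloor$. For $l\ge1$, let $\omega_l\in\{0,1\}$ be the parity of $|\{j\in I_l:Y_j=0\}|$. Put $\widehat W=\sum_{l=1}^b2^{-l}\omega_l$.

**Lemma 5 (Randomness from the States).** *For each $i$, the laws of $(Y_i,S-\lfloor m+\widehat W\rfloor)$ and $(Y_i,S-\lfloor m+W\rfloor)$ are within $C/N$ in total variation.*

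*Proof.* We may assume that $N$ is large. Fix a nonempty $L\subseteq[b]$, an element $l\in L$ and $\vartheta\in\mathbb R^q$. Conditionally on $Y_i$, the expectation of $(-1)^{\sum_{l'\in L}\omega_{l'}}\exp(\mathrm i\langle\vartheta,S\rangle)$ factors over agents.

If $\cos\vartheta_1\le0$, each agent in $I_0\setminus\{i\}$ contributes a factor of modulus at most
$$1-2\eta+\eta|1+\exp(\mathrm i\vartheta_1)|\le1-\eta/2 .$$
Otherwise each agent in $I_l\setminus\{i\}$ satisfies the same bound, with $|-1+\exp(\mathrm i\vartheta_1)|$ in the middle term.

Fourier inversion on $\mathbb Z^q\times\{0,1\}^b$ now shows that replacing $\omega$ by independent fair bits changes the law of $(Y_i,S,\omega)$ by at most
$$(N+1)^q\,2^b(1-\eta/2)^{n-1}\le C/N.$$
Take these fair bits to be the first $b$ binary digits of $W$. The two rounded vectors then differ with probability at most $q2^{-b}\le q/N$. □

We now prove the theorem. By enlarging $C$, we may assume that $N$ is large. The construction applies from any starting time and any observed configuration, with uniform constants. We write it for time $0$.

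Identify $\mathcal X_{t+1}$ with $\{0,\mathbf 1_1,\dots,\mathbf 1_q\}$, where $q=|\mathcal X_{t+1}|-1$. Regard $z\in\{-N,\dots,N\}^q$ also as a signed measure of total mass zero on $\mathcal X_{t+1}$. If $q=0$, the transition is deterministic and $z=0$ throughout.

**Step 1: An Auxiliary Game.** For $\nu\in\mathcal P(\mathcal X\times\mathcal U)$ with state marginal $\mu$, define the Lipschitz map
$$F_t(\nu)=\sum_{x,u}\nu(x,u)\,p_t(\cdot\mid x,u,\mu).$$
Let $\nu^1,\dots,\nu^N$ be the stratification (2) of $\nu$. Define $\Gamma_t(x',z\mid x,u,\nu)$ as the law $\Gamma(P)$ for
$$P_1=p_t(\cdot\mid x,u,\mu),\qquad P_j=\sum_{y,v}\nu^j(y,v)\,p_t(\cdot\mid y,v,\mu)\quad(j\ge2).$$
This kernel is continuous in $\nu$.

Consider the finite product of simplices of all rules $\theta=(\theta_t(\cdot\mid x,z_{1:t}))$. Along each sequence $z_{1:t}$, a rule defines a reference flow by $\tilde\mu_0=\mu^N_0$ and
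$$\tilde\nu_t(x,u)=\tilde\mu_t(x)\,\theta_t(u\mid x,z_{1:t}),\qquad\tilde\mu_{t+1}=\operatorname{Proj}\big(F_t(\tilde\nu_t)+z_{t+1}/N\big).$$
Here $\operatorname{Proj}$ is the Euclidean projection onto $\mathcal P(\mathcal X_{t+1})$. With $V_t=\max_uQ_t$, define
$$Q_t(x,u,z_{1:t})=r_t(x,u,\tilde\mu_t)+\sum_{x',z_{t+1}}\Gamma_t(x',z_{t+1}\mid x,u,\tilde\nu_t)\,V_{t+1}(x',z_{1:t+1}).$$
These values are continuous in $\theta$. The correspondence sending $\theta$ to the rules supported on maximizers of every $Q_t(x,\cdot,z_{1:t})$ has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $\theta$.

**Step 2: The Pure Profile.** At time $t$, order the agents in state $x$ by index and assign them actions in consecutive groups. Choose the group boundaries by rounding down the cumulative sums of $N\mu^N_t(x)\theta_t(u\mid x,z_{1:t})$. Each group size is within $1$ of its target, and every prescribed action maximizes $Q_t$.

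Let $\nu^N_t$ be the empirical distribution of the states and the actions *actually taken*. After the transition, set
$$z_{t+1}=N\mu^N_{t+1}-\big\lfloor NF_t(\nu^N_t)+\widehat W_{t+1}\big\rfloor\tag{9}$$
in the $q$ free coordinates, where $\widehat W_{t+1}$ is computed from the new states as in Lemma 5.

If two or more agents disobey in the same period, restart the whole construction from the next observed configuration. All prescriptions are deterministic functions of the public history.

**Step 3: Pathwise Tracking.** Since the last restart, at most one agent has disobeyed in each period. For such periods, the rounding of the groups gives
$$\|\nu^N_t-\tilde\nu_t\|\le\|\mu^N_t-\tilde\mu_t\|+C/N .$$
By (9), $\mu^N_{t+1}=F_t(\nu^N_t)+z_{t+1}/N+O(1/N)$. The projection is Lipschitz and fixes $\mu^N_{t+1}$, so
$$\|\mu^N_{t+1}-\tilde\mu_{t+1}\|\le C\|\nu^N_t-\tilde\nu_t\|+C/N .$$
By induction, both errors are at most $C/N$ along every such history.

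**Step 4: Incentives.** Fix any history and an agent $i$. Suppose that all other agents obey from then on, so no further restart occurs. Condition on the history at time $t$ and on any action $u$ of $i$.

We compare the true list of transition laws, with $i$ placed first, to the list defining $\Gamma_t(\cdot\mid x^i_t,u,\tilde\nu_t)$. By Step 3, the first laws differ by at most $C/N$. By Step 3 and (2), all but $C$ of the other agents can be matched with indices $j\ge2$ for which $\tilde\nu_t^{\,j}$ is the point mass at their state-action pair. Each matched pair of laws differs by at most $C/N$. The sum of all the differences is therefore at most $C$.

Lemmas 4 and 5 show that the conditional law of $(x^i_{t+1},z_{t+1})$ is within $C/N$ of $\Gamma_t(\cdot\mid x^i_t,u,\tilde\nu_t)$. Since $0\le V_{t+1}\le T$,
$$\Big|r_t(x^i_t,u,\mu^N_t)+\mathbb E\,V_{t+1}(x^i_{t+1},z_{1:t+1})-Q_t(x^i_t,u,z_{1:t})\Big|\le C/N .$$
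By backward induction, every continuation policy earns at most $V_t(x^i_t,z_{1:t})+C/N$, while obeying earns at least $V_t(x^i_t,z_{1:t})-C/N$. This proves the theorem. □

### A.6 Proof of Consistency (Proposition 1)

Take $\sigma$ and any draw $\underline\pi$ from Appendix A.2. The empirical policy distribution is within $k/N$ of $\sigma$. Let $d_t$ be the largest entrywise difference between $\bar e_t(\underline\pi)$ and $e_t(\mu^\sigma_t)$.

Apply Lemma 2 with the same dynamics and with the indicator of one state at time $t$ as the reward. The law of $x^i_t$ is then within $C/N$ of its law under $\pi^i$ in $\bar e(\underline\pi)$. Averaging over agents gives
$$\|\mathbb E\mu^N_t-\mu^\sigma_t\|\le C/N+C\sum_{s<t}d_s .$$
By (3) and Lipschitz continuity, $d_t\le CN^{-1/2}+C\|\mathbb E\mu^N_t-\mu^\sigma_t\|$. Induction gives $d_t=O(N^{-1/2})$, uniformly in the draw.

Averaging over draws, $e^*$ is within $O(N^{-1/2})$ of $(e_t(\mu^\sigma_t))_t$. Every policy in the support of $\sigma$ is optimal in $e^*$, and hence $O(N^{-1/2})$-optimal against $\mu^\sigma$. Since $\sigma\mapsto\mu^\sigma$ is continuous, every limit point is a SMFNE. □
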